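# Secretary Problem with Predictions and Non-Adaptive Ordering: Optimal Fairness under a Sure (1−ε)/(1+ε) Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

When predicted values have multiplicative error $\epsilon$, hiring the top-predicted candidate always secures a $\frac{1-\epsilon}{1+\epsilon}$ fraction of the best value, but it may give the best candidate no chance. Call an algorithm *safe* if it keeps this guarantee with probability one. We determine the largest worst-case probability with which a safe algorithm can hire the best candidate, when it may draw the interview order from any distribution before seeing any value. The answer is an explicit constant $F^\star\approx0.2539$. It is attained by placing only the top-predicted candidate, at one of two times, so controlling the other candidates brings no further gain. The same constant is the optimal worst-case competitive ratio in this class, and the optimal fairness under additive error with sure loss $2\epsilon$. The previous fairness guarantee with ordering was $1/8$, with sure loss $4\epsilon$. We also show that if the other candidates stay in uniformly random order, no way of placing the top-predicted candidate achieves both perfect consistency and competitive ratio $1/e$.

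## 1 INTRODUCTION

In the secretary problem, candidates are interviewed one at a time and each must be hired or rejected on the spot. Under random arrivals, the best one can be hired with probability $1/e$ (Dynkin, 1963).

Predicted values allow much more when they are accurate (Fujii and Yoshida, 2023). However, an algorithm that relies on biased predictions may never hire the best candidate (Balkanski et al., 2024). We call the top-predicted candidate the *favorite* and consider three requirements.

- **Safety:** With probability one, the hire is worth at least $\frac{1-\epsilon}{1+\epsilon}$ times the best value, where $\epsilon$ is the unknown prediction error. This is the guarantee of simply hiring the favorite.
- **Fairness:** On every input, the best candidate is hired with constant probability.
- **Robustness:** On every input, the expected value of the hire is a constant fraction of the best value.

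Yiming (2026) proposed using the predictions to choose the favorite's interview time. That paper obtains robustness 0.229 and, with a second algorithm, fairness $1/8$. It argues informally that scheduling more candidates would not help its algorithm, and Karisani et al. (2026) make a similar conjecture. This raises two questions. What is the most that ordering can achieve? Is the favorite the only candidate worth scheduling?

We answer both for safe algorithms with *non-adaptive* schedules, which are drawn before any value is seen.

1. A safe algorithm that schedules only the favorite has fairness $F^\star\approx 0.2539$ (Theorem 1).
2. No safe algorithm with a non-adaptive schedule has larger fairness or robustness, even if it schedules everyone (Theorem 2). The fairness bound holds even if safety is required only for $\epsilon\le\theta$, for any fixed $\theta>0$.
3. If safety is weakened to perfect consistency, control of the favorite alone still cannot give robustness $1/e$, even when the favorite is placed adaptively (Theorem 3).

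The optimality of $F^\star$ concerns the probability-one guarantee above. For weaker guarantees, such as smoothness in expectation, or for adaptive schedules, we prove only that $F^\star$ is achievable. We also leave open whether a non-adaptive schedule of several candidates can combine perfect consistency with robustness $1/e$.

## 2 RELATED WORKS

### 2.1 Secretary problem

We use the classical analysis of cutoff rules (Gilbert and Mosteller, 1966) and the Ramsey reduction to comparison-based rules (Moran et al., 1985). The random instance in Section 8 resembles the training-sample model of Campbell and Samuels (1981).

### 2.2 Secretary problem with predictions

Fujii and Yoshida (2023) obtained expected ratio $\max\{0.215,\frac{1-\epsilon}{1+\epsilon}\}$ in random order. Choo and Ling (2024) bounded the robustness of perfectly consistent random-order algorithms by $1/3$. Chen and Tang (2026) determined the optimum, about 0.306, and Balkanski et al. (2026) located it between 0.306 and 0.307.

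Chen and Tang hire the best candidate with probability 0.306 under perfect consistency, while their guarantee for $\epsilon>0$ concerns expected value. Our hard instances build on their forced-waiting and sentinel problems.

Balkanski et al. (2024) were the first to combine fairness with an error-dependent guarantee. Their pegging algorithm has fairness $1/16$ and surely loses at most $4\epsilon$ under additive error. Our override rule and the case distinction in Lemma 2 adapt their pegging argument.

### 2.3 Selection problems with order

Order selection provably beats random order in prophet inequalities (Peng and Tang, 2022; Bubna and Chiplunkar, 2023). With predictions, Yiming (2026) raised the fairness of pegging to $1/8$ by scheduling the favorite. Karisani et al. (2026) obtained robustness 0.262 by fixing the favorite's time and randomizing the decision to hire the favorite, a device we also use. Neither paper proves an upper bound below $1/e$ for chosen orders.

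## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Candidates and Values.** There are $n\ge2$ candidates with unknown values $v_i>0$ and known predictions $\hat v_i>0$. Ties are broken by index. The best candidate is $i^*$ and the favorite is $\hat\imath$. A *record* is a candidate better than all earlier arrivals.

**Predictions and Error Model.** We treat two error measures together.

| Measure | $\epsilon_i$ | $L_\eta(v)$ | $U_\eta(v)$ |
|---|---|---|---|
| multiplicative | $\lvert 1-\hat v_i/v_i\rvert$ | $\max\{1-\eta,0\}\,v$ | $(1+\eta)v$ |
| additive | $\lvert v_i-\hat v_i\rvert$ | $v-\eta$ | $v+\eta$ |

Let $\epsilon=\max_i\epsilon_i$. Both $L_\eta(v)$ and $U_\eta(v)$ are nondecreasing in $v$. In $\eta$, the first is nonincreasing and the second is increasing. Moreover,

$$L_\eta(v_i)\le\hat v_i\le U_\eta(v_i)\qquad\text{whenever }\eta\ge\epsilon_i. \tag{1}$$

**Arrival Process with Ordering.** A *non-adaptive schedule* is a random permutation whose law may depend on the predictions but not on the values. The hiring rule may be randomized and may know the permutation.

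The *favorite-only model* of Yiming (2026) is a special case. The algorithm draws the favorite's time $T\in[0,1]$, and the others arrive at independent uniform times in $[0,1]$, independent of $T$.

**Objective.** An algorithm is *safe* if, on every instance and with probability one, it hires a candidate $A$ with

$$U_\epsilon(v_A)\ge L_\epsilon(v_{i^*}). \tag{2}$$

This says $v_A\ge\frac{1-\epsilon}{1+\epsilon}v_{i^*}$ for multiplicative error and $v_A\ge v_{i^*}-2\epsilon$ for additive error.

An algorithm is *$\theta$-safe* if this holds on all instances with $\epsilon\le\theta$. *Perfect consistency* means $0$-safety. Any algorithm that trusts the favorite until it sees an error above $\theta$ is $\theta$-safe. This includes the Dynkin-style algorithms of Fujii and Yoshida, of Yiming, and of Karisani et al.

The *fairness* of an algorithm is $\inf\Pr[A=i^*]$. Its *competitive ratio*, or robustness, is $\inf\mathbb E[v_A]/v_{i^*}$. Both infima are over all instances of all sizes, and the ratio is at least the fairness.

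**Cutoff Rules.** Let $f(t)=t\ln(1/t)$ and $\bar f(t)=f(\max\{t,1/e\})$. The function $\bar f$ is concave and nonincreasing.

Among $r$ candidates in uniformly random order, the rule that skips $j$ and hires the next record succeeds with probability between $f(j/r)$ and $f(j/r)+1/r$. By backward induction, such cutoff rules are optimal among comparison-based rules, also when an initial segment must be skipped (Gilbert and Mosteller, 1966). Hence a comparison-based rule that never hires among the first $j$ satisfies

$$\Pr[\text{it hires the best}]\le\bar f(j/r)+1/r. \tag{3}$$

## 4 ALGORITHM MOTIVATION

Suppose all predictions other than the favorite's are equal. Safety then restricts the algorithm in two ways, which Section 7 makes precise.

**High values force a hire.** If all values exceed $\hat v_{\hat\imath}$, the favorite must be hired whenever it is a record. When the favorite is second best, the best candidate must therefore be found before time $T$. This succeeds with probability at most $T/e$.

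**Low values force a wait.** If all values are well below $\hat v_{\hat\imath}$, nobody can be hired before time $T$. Let $g$ be the probability of hiring the favorite when it is a record. The success probability is at most $g$ if the favorite is best, $(1-g)(1-T)$ if it is second best, and $\bar f(T)$ if it is worst.

Our schedule makes the expectations of these four bounds equal.

### 4.1 Handling General Predictions

With general predictions, candidates of almost equal value can differ in whether they may safely be hired. Call $i$ a *witness* if

$$U_{\epsilon_i}(v_i)\ge\hat v_{\hat\imath}.$$

This can be checked on arrival, and the favorite is always a witness by (1). Once a witness has arrived, any record can be hired safely.

The difficulty is that witnesses may occupy arbitrary ranks, while the four bounds above leave no slack. We use a rule whose probability of hiring before $T$ depends only on the *number* of witnesses (Lemma 3). This lets us compare the gains and losses from early hiring on every instance.

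## 5 ALGORITHM

For $F\in[0.2539,0.2540]$ put

$$t_0=\frac{1-2F}{1-F},\qquad t_1=e+2-\frac1F.$$

The quantity $\big((1-F)f(t_0)+Ff(t_1)\big)/F$ exceeds $1.0003$ at the left endpoint and is below $0.9992$ at the right endpoint. Let $F^\star\approx0.25393$ be a point where it equals 1. Theorems 1 and 2 imply that this point is unique. From now on $F=F^\star$, so

$$0.6595<t_0<0.6598,\qquad 0.7797<t_1<0.7813. \tag{4}$$

The favorite arrives at time

$$T=\begin{cases}t_0&\text{with probability }1-F,\\ t_1&\text{with probability }F.\end{cases}$$

By construction,

$$\mathbb E[T]/e=(1-F)(1-t_0)=\mathbb E[f(T)]=F. \tag{5}$$

Set $s=T/e$, $\kappa=1-1/e$, $d=1-t_0$ and $\gamma=(e-1)d<1$. Then $(1-F)\gamma/e=F\kappa$.

As is standard, we simulate an infinite decreasing sequence of *dummies*, all worse than every real candidate, with independent uniform arrival times. Dummies count when determining records, and they are not witnesses. It suffices to generate them until one arrives before $s$.

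An *ordinary* candidate is a dummy or a real candidate other than $\hat\imath$. The *nominee* is the first record in the interval $(s,T)$, if there is one. It is *certified* if some witness arrives no later than it does.

**Algorithm 1: WITNESSED-DYNKIN.** Process the arrivals in order and stop at the first hire.

1. *Before $T$:* hire the nominee if it is certified.
2. *At $T$, if the favorite is a record:*
   - if $T=t_1$, hire it;
   - if $T=t_0$, there was no nominee, and an ordinary witness has arrived, hire it with probability $\gamma$.
3. *After $T$:* hire the first record.
4. *Override, checked before rejecting any real candidate:* let $B$ be the largest value and $\eta$ the largest error among real arrivals so far, including the current one. Let $P$ be the largest prediction still to come, with $P=-\infty$ if none remains. If $P<L_\eta(B)$, hire the current candidate.

Steps 1–3 hire only records, and only once a witness has arrived. Hence a dummy is never hired.

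## 6 ANALYSIS OF SAFETY AND FAIRNESS

**Theorem 1.** *For either error measure, Algorithm 1 is a safe algorithm in the favorite-only model, and it hires the best candidate with probability at least $F^\star$ on every instance. In particular, under multiplicative error its expected value is at least $\max\{F^\star,\frac{1-\epsilon}{1+\epsilon}\}\,v_{i^*}$.*

*Proof.* Lemma 1 gives safety. The best candidate is an ordinary witness, the favorite, or a non-witness. Lemmas 4, 5 and 7 treat these three cases. □

**Lemma 1 (Safety).** *Algorithm 1 always hires a candidate satisfying (2).*

*Proof.* The override ensures a hire by the last real arrival.

Suppose Steps 1–3 hire $i$. Then $i$ is a record and a witness $w$ has arrived, so

$$U_\epsilon(v_i)\ge U_{\epsilon_w}(v_w)\ge\hat v_{\hat\imath}\ge\hat v_{i^*}\ge L_\epsilon(v_{i^*}).$$

Suppose the override hires $i$. We first show that $U_\eta(v_i)\ge L_\eta(B)$. This is immediate if $v_i=B$. Otherwise, at the previous real arrival the best value was also $B$, the largest error was some $\eta'\le\eta$, and the override did not fire. Therefore

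$$\max\{P,\hat v_i\}\ge L_{\eta'}(B)\ge L_\eta(B)>P,$$

which gives $U_\eta(v_i)\ge\hat v_i\ge L_\eta(B)$.

If $i^*$ has arrived, then $L_\eta(B)\ge L_\epsilon(v_{i^*})$. If not, then $L_\eta(B)>P\ge\hat v_{i^*}\ge L_\epsilon(v_{i^*})$. Since $U_\epsilon(v_i)\ge U_\eta(v_i)$, (2) follows. □

**Lemma 2 (The override).** *The override never fires before time $T$. If $i^*$ is not a witness, it never fires before $i^*$ arrives.*

*Proof.* Before $T$ we have $P=\hat v_{\hat\imath}$. This is at least $L_\eta(B)$, by (1) applied to the candidate of value $B$.

If $i^*$ is not a witness, then

$$U_{\epsilon_{i^*}}(v_{i^*})<\hat v_{\hat\imath}\le U_{\epsilon_{\hat\imath}}(v_{\hat\imath})\le U_{\epsilon_{\hat\imath}}(v_{i^*}),$$

so $\epsilon_{i^*}<\epsilon_{\hat\imath}$. From time $T$ onward we thus have $\eta\ge\epsilon_{i^*}$. As long as $i^*$ has not arrived, $P\ge\hat v_{i^*}\ge L_\eta(v_{i^*})\ge L_\eta(B)$. □

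When $i^*$ is a witness, we will count only hires at or before $T$. By Lemma 2, we may therefore ignore the override for the rest of this section.

For a set $R$ of ordinary candidates, define its nominee and certification using only the arrivals in $R$.

**Lemma 3 (Nominee probabilities).** *Fix $T$. Let $R$ be a set of ordinary candidates that contains all dummies and exactly $m$ witnesses, and let $\pi(t)=1-(1-t)^m$.*

*(a) For $t\in[s,T]$, the probability that $R$ has no nominee by time $t$ is $s/t$. The probability that this happens and a witness of $R$ has arrived by $t$ is $(s/t)\pi(t)$.*

*(b) The probability that $R$ has a certified nominee is $\int_s^T\frac{s}{t^2}\pi(t)\,dt$.*

*Proof.* Condition on the set of members of $R$ that arrive by $t$, which is almost surely nonempty. The time of its best member is uniform on $[0,t]$. There is no nominee by $t$ exactly when that time is at most $s$. This proves (a).

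Now consider a member with $r$ better members, arriving at time $t\in(s,T)$. By the same conditioning, it is the nominee with probability $(1-t)^r s/t$. Summing over $r\ge0$, the nominee's time has density $s/t^2$.

A non-witness with $r$ better *non-witnesses*, arriving at $t$, is an uncertified nominee with probability $(1-t)^{m+r}s/t$. Indeed, those $r$ candidates and all $m$ witnesses must come later. Every $r\ge0$ occurs exactly once, so uncertified nominees have density $(1-t)^m s/t^2$. Subtracting proves (b). □

Below, $m$ is the total number of ordinary witnesses. The function $\pi$ is nondecreasing and concave, with $\pi(0)=0$.

**Lemma 4 (Case 1: $i^*$ is an ordinary witness).** $\Pr[A=i^*]\ge F$.

*Proof.* If $i^*$ is the nominee, it certifies itself and is hired. Apply Lemma 3(a) to the other ordinary candidates. The probability that $i^*$ is the nominee is $\mathbb E\int_s^T(s/t)\,dt=\mathbb E[T]/e=F$. □

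**Lemma 5 (Case 2: $i^*=\hat\imath$).** $\Pr[A=i^*]\ge F$.

*Proof.* If $T=t_1$, the favorite is hired unless there is a certified nominee. The measure $(s/t^2)\,dt$ on $(s,t_1)$ has mass $\kappa$, and its normalized mean is $t_1/(e-1)<t_0$. By Lemma 3(b) and Jensen's inequality, a certified nominee has probability at most $\kappa\pi(t_0)$. This branch contributes at least $F-F\kappa\pi(t_0)$.

By Lemma 3(a), the branch $T=t_0$ contributes $(1-F)\gamma\pi(t_0)/e=F\kappa\pi(t_0)$. The two contributions sum to at least $F$. □

For the last case we compare with a *reference rule*. It hires nobody before $T$. It hires the favorite if $T=t_1$ and the favorite is a record. Otherwise it hires the first record after $T$. Let $J$ be the number of candidates better than the favorite.

**Lemma 6 (Reference rule).** *If $J\ge1$, the reference rule hires $i^*$ with probability at least $F$.*

*Proof.* Let $Z$ be the number of ordinary candidates better than every ordinary arrival before $T$. Then $\Pr[Z=k\mid T]=T(1-T)^k$.

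If $1\le Z<J$, the rule succeeds with probability $1/Z$. If $Z\ge J$, the favorite is a record. In that case the rule succeeds with probability $1/J$ when $T=t_0$ and fails when $T=t_1$. We use (5) and the identity

$$\sum_{k\ge J}\frac{(1-T)^k}{k}=\int_T^1\frac{(1-u)^{J-1}}{u}\,du.$$

They show that the success probability is $F+D_J$, where

$$D_J=(1-F)\frac{d^J}{J}-\mathbb E\left[T\int_T^1\frac{(1-u)^{J-1}}{u}\,du\right]=\int_{t_0}^1(1-u)^{J-1}w(u)\,du$$

and

$$w(u)=\frac{(1-F)(u-t_0)-Ft_1\mathbf 1\{u>t_1\}}{u}.$$

By (5), $D_1=0$. Also by (5),

$$D_2=\frac{Fd}{2}-\mathbb E\big[f(T)-T(1-T)\big]=F\Big(t_1(1-t_1)-\frac d2\Big).$$

This is positive, because (4) gives $t_1(1-t_1)>0.1708$ and $d/2<0.1703$.

The function $w$ is positive on $(t_0,t_1)$. On $(t_1,1]$ its numerator is increasing, starts out negative by (4), and ends at $F(1-t_1)>0$. So $w$ is negative exactly on an interval $(t_1,z)$.

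Let $\alpha+\beta(1-u)$ be the line that agrees with $(1-u)^{J-1}$ at $t_1$ and $z$. Then $\beta\ge0$. By convexity, $(1-u)^{J-1}$ is at most this line on $[t_1,z]$ and at least this line elsewhere. Hence $D_J\ge\alpha D_1+\beta D_2\ge0$. □

**Lemma 7 (Case 3: $i^*$ is not a witness).** $\Pr[A=i^*]\ge F$.

*Proof.* Here $i^*\ne\hat\imath$, so $J\ge1$. Run Algorithm 1 and the reference rule on the same arrivals. They differ only in Step 1 and in the $\gamma$-hire of Step 2. By Lemma 6, it suffices to show that these changes gain at least as much as they lose.

*Gain.* If $i^*$ is a certified nominee, Algorithm 1 succeeds and the reference rule fails. Apply Lemma 3(a) to the ordinary candidates other than $i^*$. Given $T$, this event has probability

$$G(T)=\int_s^T\frac st\,\pi(t)\,dt.$$

*Loss from Step 1.* This requires $i^*$ to arrive after $T$ and the other ordinary candidates to have a certified nominee. Given $T$, its probability is at most

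$$H(T)=(1-T)\int_s^T\frac{s}{t^2}\,\pi(t)\,dt.$$

*Loss from the $\gamma$-hire.* This requires $T=t_0$. It also requires all $J$ candidates better than the favorite to arrive after $t_0$, with $i^*$ first among them, which has probability $d^J/J$. Independently, the remaining ordinary candidates must produce a witness but no nominee by $t_0$. By Lemma 3(a), this loss is at most

$$(1-F)\gamma\,\frac{d^J}{J}\,\frac{\pi(t_0)}{e}=\frac{\kappa d^J}{J}\,F\pi(t_0). \tag{6}$$

*The branch $T=t_0$.* Monotonicity gives $(t-d)\pi(t)\ge(t-d)\pi(d)$ for all $t$, so

$$G(t_0)-H(t_0)=\int_s^{t_0}\frac{s}{t^2}(t-d)\pi(t)\,dt\ge\Big(\frac{t_0}{e}-\kappa d\Big)\pi(d)\ge0.0273\,\pi(d).$$

Concavity gives $\pi(d)\ge(d/t_0)\pi(t_0)$. Since $(1-F)d=F$, we obtain

$$(1-F)\big(G(t_0)-H(t_0)\big)\ge0.041\,F\pi(t_0). \tag{7}$$

*The branch $T=t_1$.* We distinguish two sub-cases.

- **$J\ge2$.** Since $1-t_1<t_1/e=s$, we have $G(t_1)\ge H(t_1)$. Also $\kappa d^J/J\le\kappa d^2/2<0.037$, so (7) covers (6).
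- **$J=1$.** The reference rule never succeeds in this branch: if $i^*$ comes after $t_1$, the favorite is a record and is hired. So nothing is lost here. Using $\pi(t)\ge(t/t_1)\pi(t_1)$, the gain is
$$F\,G(t_1)\ge\frac{\kappa t_1}{e}F\pi(t_1)\ge0.181\,F\pi(t_0).$$
With (7), the total is at least $0.222\,F\pi(t_0)$. This covers (6), because $\kappa d<0.216$. □

## 7 OPTIMALITY AMONG ALL NON-ADAPTIVE SCHEDULES

**Theorem 2.** *Consider any algorithm with a non-adaptive schedule.*

*(a) If it is $\theta$-safe for some $\theta>0$, under either error measure, its fairness is at most $F^\star$.*

*(b) If it is safe under multiplicative error, its competitive ratio is at most $F^\star$.*

The proof uses the following form of the Ramsey reduction. A *stopping rule* reads a sequence and stops at most once, possibly at random. The filler value is needed only in Section 8.

**Lemma 8 (Reduction to comparisons).** *For all integers $n,\Lambda$ and all $\delta>0$ there is a $K$ with the following property. Let $V\subset(1,\infty)$ have $K$ elements. Consider $\Lambda$ stopping rules on sequences of length $n$ whose entries are distinct elements of $V$ or copies of the filler value 1.*

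*Then there are a set $V'\subseteq V$ of size $n$ and, for each rule, a rounded rule that uses only the positions of the fillers and the relative order of the entries seen. On sequences over $V'\cup\{1\}$, if the original rule stops at a given position with probability $x$, the rounded rule does so with probability in $[x-\delta,x]$.*

*Proof.* The unconditional probability $x$ of stopping at a position depends only on the prefix ending there. For each $j\le n$, color each $j$-subset of $V$ by the table of values $\lfloor x/\delta\rfloor$. The table ranges over all rules and all prefixes whose non-filler entries are exactly that subset, with prefixes indexed by filler positions and relative order.

The number of colors is bounded in terms of $n,\Lambda,\delta$. For large $K$, repeated use of Ramsey's theorem gives a set $V'$ of size $n$ that is monochromatic for every $j$.

On $V'$, the numbers $\delta\lfloor x/\delta\rfloor$ depend only on the permitted information. They sum to at most 1 along every sequence, so they are the stopping probabilities of a rule. □

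*Proof of Theorem 2.* Fix $n$ and $\delta$, and take $K$ from Lemma 8 with $\Lambda=n!$. Give the favorite prediction $q>1$ and everyone else prediction 1. We use two sets of $K$ values,

$$V_{\rm low}\subset\big(1,\tfrac{q+1}{2}\big),\qquad V_{\rm high}\subset(q,\infty).$$

- For (a), assume without loss of generality that $\theta\le1/2$. Take $q=1+\theta/2$ and $V_{\rm high}\subset(q,1+\theta)$.
- For (b), take a large $Q$. Set $V_{\rm low}=\{Q,\dots,Q^K\}$, $q=2Q^K$ and $V_{\rm high}=\{qQ,\dots,qQ^K\}$.

For $v>1$, let $\operatorname{err}(v)$ be the error of prediction 1 on value $v$. It is strictly increasing in $v$. Under both measures, $U_{\operatorname{err}(v)}(v)=2v-1$, and $L_\eta(v)>1$ whenever $\eta<\operatorname{err}(v)$. In case (a), the modified instances in the next two claims have error at most $\theta$, so safety applies to them.

**Claim 1.** *If all values lie in $V_{\rm low}$, nobody is hired before the favorite.*

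Let $\bar v=\max V_{\rm low}$ and $\eta=\operatorname{err}(\bar v)$. Change the favorite's value to the number $v$ with $L_\eta(v)=q$. The new instance has error exactly $\eta$, and the run before the favorite is unchanged. Every other candidate has $U_\eta(v_i)\le2\bar v-1<q$, so hiring it would violate (2).

**Claim 2.** *If the values are distinct elements of $V_{\rm high}$, the favorite is never rejected when it is a record.*

Fix a permutation of positive probability in which the favorite is a record. Let $\eta$ be the largest error up to and including the favorite. Earlier values lie in $(1,v_{\hat\imath})$, and $1<q<v_{\hat\imath}$. Hence $\eta<\operatorname{err}(v_{\hat\imath})$, so $L_\eta(v_{\hat\imath})>1$.

Change every later value to the number $v$ with $U_\eta(v)=1$. The new instance has error exactly $\eta$, and the run through the favorite is unchanged. After rejecting the favorite, no hire could satisfy (2).

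**Four inequalities.** Conditioned on the permutation $\sigma$, the algorithm is a stopping rule. Apply Lemma 8 to these rules, separately for $V_{\rm low}$ and $V_{\rm high}$. Rounding never increases a stopping probability. So the rounded low rules never hire before the favorite, and the rounded high rules never hire after a favorite that is a record.

Let $N=n-1$. Let $k$ be the number of candidates before the favorite in $\sigma$, and put $T=k/N$. Let $g=g(\sigma)$ be the probability that the rounded low rule hires the favorite when the favorite is a record and its $k$ predecessors are in uniformly random relative order.

In each experiment below, the values are the $n$ elements of the relevant set $V'$. The favorite has a prescribed rank, and the other ranks are assigned uniformly at random. We bound the success probability of the rounded rule given $\sigma$.

- *High values, favorite second.* Success requires the best candidate to be among the first $k$, which has probability $T$. Their relative order is then uniform, so (3) gives at most $T/e+1/N$.
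- *Low values, favorite best.* The success probability is $g$.
- *Low values, favorite second.* Success requires the best candidate to come after the favorite, which has probability $1-T$. The favorite is then a record and its predecessors are in uniform relative order. This gives at most $(1-g)(1-T)$.
- *Low values, favorite worst.* The favorite's relative rank carries no information, and the first $k$ candidates cannot be hired. So (3) gives at most $\bar f(T)+1/N$.

Suppose the algorithm hires the best candidate with probability at least $\phi$ on all these instances, and put $\phi'=\phi-\delta-1/N$. Averaging over $\sigma$ gives

$$\phi'\le\mathbb E[T]/e,\qquad\phi'\le\mathbb E[g],\qquad\phi'\le\mathbb E[(1-g)(1-T)],\qquad\phi'\le\mathbb E[\bar f(T)]. \tag{8}$$

**Combining the inequalities.** Define the positive numbers

$$\lambda_1=1+\ln t_1,\qquad\lambda_2=\ln(t_1/t_0)-(t_1-t_0),\qquad\lambda_3=\ln(t_1/t_0).$$

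For $t\in\{t_0,t_1\}$, concavity gives the tangent bound $\bar f(T)\le t-(1+\ln t)T$. It follows that for all $T,g\in[0,1]$,

$$\lambda_1T+\lambda_2g+\lambda_3(1-g)(1-T)+\bar f(T)\le t_0+\lambda_3. \tag{9}$$

Indeed, the left side is affine in $g$. The tangent at $t_0$ proves the case $g=0$, and the tangent at $t_1$ proves the case $g=1$. Combining (8) and (9),

$$(e\lambda_1+\lambda_2+\lambda_3+1)\,\phi'\le t_0+\lambda_3.$$

Equality holds in (9) at $(T,g)=(t_0,0)$ and at $(t_1,1)$. Give these points probabilities $1-F^\star$ and $F^\star$. By (5), all four right-hand sides in (8) then equal $F^\star$. Therefore $(e\lambda_1+\lambda_2+\lambda_3+1)F^\star=t_0+\lambda_3$, and so $\phi'\le F^\star$.

Letting $\delta\to0$ and $n\to\infty$ proves (a). In case (b), every value other than the best is at most $v_{i^*}/Q$. The ratio on each instance thus exceeds the success probability by at most $1/Q$. Letting $Q\to\infty$ as well proves (b). □

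### 7.1 Consequences

The inequalities (8) also show that both features of our schedule are needed for optimal fairness.

- **Ordering is needed.** In uniformly random order $\mathbb E[T]=1/2$, so a safe algorithm has fairness at most $1/(2e)<0.184$.
- **A random position is needed.** If the favorite's position is deterministic, the fairness $\phi$ of a safe algorithm with a non-adaptive schedule satisfies $\phi\le(1-\phi)(1-e\phi)$. Hence $\phi<0.248$.

## 8 THE COMPETITIVE RATIO UNDER CONSISTENCY ALONE

We now require only perfect consistency and ask whether scheduling the favorite can recover the classical ratio $1/e\approx0.36788$.

**Theorem 3.** *Consider a perfectly consistent algorithm for which the candidates other than the favorite arrive in uniformly random relative order.*

*(a) In the favorite-only model, its competitive ratio is less than $0.365$.*

*(b) Even if it sees that order in advance and inserts the favorite adaptively, its competitive ratio is less than $0.3678<1/e$.*

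*Proof.* Suppose the ratio is at least $\phi$. The favorite has prediction $Q^2$, a runner-up $b$ has prediction $Q$, and $N$ *plain* candidates have prediction 1. Terms $o(1)$ vanish as $N,Q\to\infty$ and $\delta\to0$. Whenever the best value exceeds all others by a factor $Q$, the best candidate is hired with probability at least $\phi-o(1)$.

**The cost of stopping early.** Fix a *base instance* in which all plain values are 1 and the other two values are at most $Q^3$. Let $S$ be the number of plain candidates interviewed on this instance. It is a function of the order and the algorithm's coins.

Put $h(u)=\bar f(u)/u$, a nonnegative decreasing function. We claim that for every fixed rational $y\in(0,1)$,

$$(1-y)\phi\le\frac1e-y\,\mathbb E\,h\Big(y+(1-y)\frac SN\Big)+o(1). \tag{10}$$

Choose $N$ and $r$ with $r/(r+N)=y$. Rank the plain candidates together with $r$ fictitious ones uniformly at random. Call a plain candidate *raised* if it outranks all the fictitious ones. Some candidate is raised with probability $1-y$. The ranking, read along the arrival positions, is independent of the order and the coins.

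Conditioned on $S$, the algorithm induces a stopping rule on the plain values. Apply Lemma 8 to these rules with $V=\{Q^4,\dots,Q^{K+3}\}$. Give the raised candidates distinct values from $V'$ in accordance with their ranks, and leave the other values unchanged. The rounded rules then hire the best raised candidate with probability at least $(1-y)\phi-o(1)$.

Place the fictitious candidates first and discard all hires of unraised candidates. This gives a comparison-based rule for the classical problem with $r+N$ candidates.

Write $u=(r+S)/(r+N)$. Given $S$, with probability $y/u$ none of the first $S$ plain candidates is raised. The algorithm's run then coincides with its run on the base instance, so the classical rule hires nobody.

On that event, let the classical rule continue by hiring the first record after position $\max\{r+S,\lceil(r+N)/e\rceil\}$. The event depends only on the relative order of the first $r+S$ candidates, so it is independent of the later record indicators. The change therefore adds $\mathbb E[(y/u)\bar f(u)]-o(1)$ to the success probability. By (3), the total is at most $1/e+o(1)$. This proves (10).

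**The favorite must often precede the runner-up.** Let $E$ be the event that, when all predictions are exact, the favorite is interviewed before $b$. Lower the favorite's value to 1, so that $b$ is best by a factor $Q$. Until the favorite is interviewed the run is unchanged, so by consistency nobody is hired. Hence $\Pr[E]\ge\phi-o(1)$.

**Part (a).** Take the exact instance as the base. The algorithm hires the favorite at time $T$, so

$$\mathbb E[S/N]=\mathbb E[T]=1-\Pr[E]\le1-\phi+o(1).$$

Since $h(u)\ge\ln(1/u)$, Jensen's inequality and (10) give, in the limit,

$$(1-y)\phi\le1/e+y\ln\big(1-(1-y)\phi\big).$$

For $\phi=0.365$ and $y=0.08$, the left side is $0.3358$ and the right side is below $0.3352$. This is a contradiction.

**Part (b).** Take as the base the instance with $v_b=Q^3$ and all other predictions exact. On $E$, consistency forces the algorithm to hire the favorite before $b$ arrives. On a disjoint event of probability at least $\phi-o(1)$, it hires $b$.

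Thus, with probability at least $2\phi-o(1)$, $S$ is at most the number of plain candidates before $b$. That number is uniform on $\{0,\dots,N\}$. Since $h$ is nonnegative and decreasing, the expectation in (10) is at least

$$\int_{1-2\phi}^1h\big(y+(1-y)t\big)\,dt-o(1).$$

Take $\phi=0.3678$ and $y=0.015$, and put $u_0=1-2\phi(1-y)=0.275434<1/e$. Evaluating the integral, (10) gives, in the limit,

$$(1-y)\phi\le\frac1e-\frac{y}{1-y}\Big(1-\frac2e+\frac1e\ln\frac{1}{eu_0}\Big).$$

The left side exceeds $0.36228$ and the right side is below $0.36224$. This is again a contradiction. □
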